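\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1.}\ }

\begin{document}

\title{\bf Undamped modes and slow decay for the weakly coupled
wave-plate system with disjoint coupling and damping}
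\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Fu and L\"u proved logarithmic decay for a wave equation weakly
coupled with a hinged plate, when one of the equations is damped on an open
set that meets the coupling region. They asked what happens when the two
regions are disjoint. We show that the conclusion can then fail. Let the
wave be damped, in any bounded $C^4$ domain of $\R^n$, and let the damping
vanish on a non-empty open set $O$. Then every nonnegative coupling in
$C_c^\infty(O)$ is a $C^\infty$ limit of such couplings for which the system
has a nonzero time-periodic solution. Consequently, any decay rate fixed in
advance fails for a Baire generic coupling in the $C^\infty$ closure of this
class, under a size bound that keeps the energy positive. For $n\ge2$, all
solutions nevertheless tend to zero for a generic coupling. When the plate
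is damped, we obtain time-periodic solutions in balls, with small radial
couplings. The main tool is the construction of nonnegative non-radiating
couplings across the nodal set of the plate.
\end{abstract}

\noindent{\bf Key Words}. Coupled wave-plate equations, indirect damping,
undamped modes, slow decay, non-radiating sources.

\section{Introduction}

Fix $n\ge1$ and a bounded connected open set $\Om\subset\R^n$ whose boundary
$\Gamma$ is of class $C^4$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Om,\\[1mm]
z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Om,\\[1mm]
y=z=\Delta z=0&\text{on }\R^+\times\Gamma,\\[1mm]
(y,y_t,z,z_t)|_{t=0}=U_0&\text{in }\Om.
\end{array}\right.
\end{equation}
The coupling $c$ and the damping $d$ are bounded and nonnegative. The
damping acts on the wave if $\alpha=1$ and on the plate if $\alpha=0$. The
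system is a model of a composite structure in which only one component
dissipates energy, and the basic question is where the damper may be placed.

For a single wave equation the answer is known. The energy decays
exponentially under the geometric control condition \cite{BLR}, and smooth
solutions decay logarithmically wherever the damper is placed \cite{B,L}.
For coupled equations with one damping, polynomial decay holds under
suitable geometric and algebraic hypotheses; see \cite{ACK,RZ} and the
references there. Logarithmic decay without geometric control was obtained
by Fu \cite{Fu} for two hyperbolic equations, and by Fu and L\"u \cite{FL}
for \eqref{sys}. Both papers require the coupling region $\omega_c$ to meet
the damping region $\omega_d$. The case $\omega_c\cap\omega_d=\emptyset$ is
posed as an unsolved problem at the end of \cite[Section 2]{FL}.

Earlier work suggests that this overlap might be unnecessary.
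Alabau-Boussouira and L\'eautaud \cite{AL} considered two equations with the
same principal part and a small nonnegative coupling. They proved polynomial
decay when each region satisfies a multiplier condition, and in one
dimension this covers any two disjoint intervals. Akil, Badawi and Nicaise
\cite{ABN} proved stability results for velocity-coupled waves with disjoint
supports. The negative results closest to ours concern one-dimensional
parabolic cascade systems, where approximate controllability may fail
\cite{BO} and the minimal null-control time may be infinite \cite{ABGT}.
Those examples use couplings that change sign.

We show that the overlap cannot be dropped for \eqref{sys}. When the wave is
damped, this is so in every domain and every dimension, and the bad
couplings are dense. An arbitrarily small smooth perturbation of any
nonnegative coupling, compactly supported away from the damper, produces a
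mode that is not damped at all (Theorem \ref{t1}). It follows that no decay
rate holds for generic couplings, however large the damping region is
(Theorem \ref{t2}). When the plate is damped, we give counterexamples in
balls (Theorem \ref{t3}).

The reason is that the two equations have different orders. At time
frequency $\la$, the plate has wavelength about $\la^{-1/2}$ and the wave
has wavelength about $\la^{-1}$. Hence the source $cz$ of a plate-like mode
excites only a very small wave outside $\supp c$. To remove this wave
exactly, we must overcome two difficulties.

First, for $n\ge2$ there are infinitely many conditions to satisfy. We
surround $\supp c$ by a shell that carries a very weak additional coupling,
designed to cancel the outgoing wave. One cannot simply choose $y$ and put
$c=(\Delta+\la^2)y/z$, since the nodal set of $z$ may cross the shell and be
singular, while $c$ must stay smooth and nonnegative. The same obstacle
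occurs for non-scattering media, where the construction in \cite{SS} uses an
incident field that is positive on the boundary of the obstacle; see also
\cite{KSS}. We replace the division by a duality argument with weights that
are flat at the edge of the shell. This use of weights follows ideas of
Fursikov and Imanuvilov \cite{FI} and Corvino \cite{Co}.

Second, the mode itself depends on $c$, and the spectrum of the plate in a
general domain may be highly degenerate, so that one cannot follow an
eigenfunction by perturbation. We add a second weak coupling on a ball of
radius comparable to $\la^{-1}$. It acts on the plate like a positive point
force, and this turns the eigenvalue problem into a source problem. A fixed
point argument then joins the two constructions. Fixed points were used to
cancel finitely many scattering coefficients in \cite{BCN}.

The results are stated in Section \ref{s2}. In Section \ref{s3} we eliminate
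the wave component and estimate the resulting plate operator. The source and
the shell are constructed in Section \ref{s4}, and the theorems are proved
in Section \ref{s5}.

\section{Statement of the main results}\label{s2}

The hypotheses on the coefficients in \cite{FL} are
\begin{equation}\label{condc}
c\ge c_0>0\quad\text{in }\omega_c
\end{equation}
and
\begin{equation}\label{condd}
d\ge d_0>0\quad\text{in }\omega_d,
\end{equation}
with non-empty open sets $\omega_c,\omega_d\subset\Om$. Denote the Dirichlet
eigenvalues of $-\Delta$ by $0<\nu_1\le\nu_2\le\cdots$. As an operator,
$\Delta^2$ is the square of the Dirichlet Laplacian. System \eqref{sys}
defines a semigroup $e^{t\cA_c}$ on
\[
H=H_0^1(\Om)\times L^2(\Om)\times\big(H^2(\Om)\cap H_0^1(\Om)\big)\times L^2(\Om).
\]
The domain $D(\cA)$ of $\cA_c$ does not depend on $c$, and we give it the
graph norm of $\cA_0$. The energy
\[
E(t)=\frac12\int_\Om\big(|\nabla y|^2+|y_t|^2+|\Delta z|^2+|z_t|^2
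+2c\operatorname{Re}(y\bar z)\big)\,dx
\]
is nonincreasing. It is equivalent to the squared norm of $H$ if
$\sup c<\nu_1^{3/2}$. The estimate obtained in \cite[Theorem 2.1]{FL} when
$\omega_c\cap\omega_d\ne\emptyset$ is
\begin{equation}\label{log}
\|e^{t\cA_c}U_0\|_H\le\frac{C}{\log(2+t)}\|U_0\|_{D(\cA)},\qquad t>0.
\end{equation}

For $\la>0$, consider the eigenvalue problem
\begin{equation}\label{eig}
(\Delta+\la^2)y=cz,\qquad(\la^2-\Delta^2)z=cy,\qquad
(y,z)\in D(\Delta)\times D(\Delta^2).
\end{equation}
A nonzero real solution is an \emph{undamped mode} if $dy=0$ (for
$\alpha=1$) or $dz=0$ (for $\alpha=0$). In that case $(y,z)\cos\la t$ is a
time-periodic solution of \eqref{sys} with initial data in $D(\cA)$.

Our main result is the following.

\begin{theorem}\label{t1}
Let $O\subset\Om$ be open and non-empty, and let $0\le a\in C_c^\infty(O)$.
There exist $\la_j\to\infty$ and $c_j\in C_c^\infty(O)$ with
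\[
c_j\ge a,\qquad c_j\to a\quad\text{in }C^\infty(\overline\Om),
\]
such that \eqref{eig}, with $c=c_j$ and $\la=\la_j$, has a nonzero real
solution with $y\in C_c^\infty(O)$. For $\alpha=1$, this solution is an
undamped mode for every damping $d$ that vanishes in $O$.
\end{theorem}

Take $O=\Om\setminus\overline{\omega_d}$ and $0\le a\le c_0$ with $a=c_0$ in
$\omega_c$. This answers the question of \cite{FL}.

\begin{corollary}\label{cor}
Let $\alpha=1$, $\overline{\omega_c}\subset\Om\setminus\overline{\omega_d}$
and $0<c_0<\nu_1^{3/2}$. There is $c\in C_c^\infty(\Om)$ satisfying
\eqref{condc} and $0\le c<\nu_1^{3/2}$ such that, for every damping
supported in $\overline{\omega_d}$, system \eqref{sys} has a solution with
initial data in $D(\cA)$ and constant positive energy. In particular,
\eqref{log} fails.
\end{corollary}

Next, fix $0<c_*<\nu_1^{3/2}$ and let $\cC$ be the closure of
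$\{c\in C_c^\infty(O):0\le c\le c_*\}$ in $C^\infty(\overline\Om)$. This is
a complete metric space.

\begin{theorem}\label{t2}
Let $\alpha=1$, and let $d$ satisfy \eqref{condd} and vanish in the
non-empty open set $O\subset\Om$. Let $\mu:[0,\infty)\to(0,\infty)$ tend to
zero at infinity. For all $c$ in a dense $G_\delta$ subset of $\cC$, which
depends on $\mu$, the following hold.
\begin{enumerate}
\item[\rm(i)] $c>0$ everywhere in $O$.
\item[\rm(ii)] There is $U_0\in D(\cA)$ with
$\displaystyle\limsup_{t\to\infty}\|e^{t\cA_c}U_0\|_H/\mu(t)=\infty$.
\item[\rm(iii)] If $n\ge2$, then $e^{t\cA_c}U_0\to0$ as $t\to\infty$, for
every $U_0\in H$.
\end{enumerate}
\end{theorem}

\begin{remark}
The set $O$ may touch $\Gamma$, and $d$ may equal $1$ on all of
$\Om\setminus O$. Thus, for $\alpha=1$, no geometric condition on the
disjoint open sets $\{c>0\}$ and $\{d>0\}$ can by itself guarantee a decay
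rate. This differs from the case of equal principal parts \cite{AL}.
\end{remark}

For the damped plate we have a more restricted result.

\begin{theorem}\label{t3}
Let $\Om=\{|x|<r_3\}$ and $0<r_1<r_2<r_3$. Let $a\ge0$ be a nonzero smooth
radial function supported in $\{r_1\le|x|\le r_2\}$. There are smooth radial
couplings $c\ge0$, arbitrarily small in $C^\infty(\overline\Om)$ and with
$\{c>0\}=\{a>0\}$, for which \eqref{eig} has a nonzero real solution with
$z$ supported in $\{r_1\le|x|\le r_2\}$. For $\alpha=0$, this solution is an
undamped mode for every damping that vanishes on this annulus.
\end{theorem}

\begin{remark}
We do not know whether the analogue of Theorem \ref{t1} holds for
$\alpha=0$. There is a sign obstruction to our method. For $n\ge2$, let
$y=\cos\la x_1$ and $h=y\exp(x_2\sqrt{\la^2+\la})$. Then
$(\Delta^2-\la^2)h=0$, and $\int cyh\,dx>0$ for every nonzero $c\ge0$ with
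compact support. So $cy$ is never of the form $(\la^2-\Delta^2)z$ with
compactly supported $z$.
\end{remark}

\section{Estimates for the reduced plate operator}\label{s3}

We write $k=|\beta|$ for the length of a multi-index $\beta$, and
$\|\cdot\|$ for the norm of $L^2(\Om)$. Functions on $\Om$ are extended by
zero. A \emph{Gevrey function} will mean a real, compactly supported smooth
function with $|\pa^\beta f|\le C^{k+1}k^{21k/20}$ for all $\beta$. Cut-off
functions and mollifiers exist in this class \cite[Sections 1.3--1.4]{H}.

In this section and the next, $a\ge0$ is a nonzero Gevrey function supported
in $O$. Choose an open set $O'$ and a ball $B_0$ with
\[
\supp a\subset O'\Subset O,\qquad B_0\Subset O\setminus\overline{O'}.
\]
Choose a polynomial $p$ with $p>1$ on $\supp a$ and $p<0$ on
$\overline\Om\setminus O'$, and two regular values $0<p_1<p_2<1$ of $p$. The
shell and its defining function are
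\[
S=\{x\in\Om:p_1<p(x)<p_2\},\qquad\rho=(p-p_1)(p_2-p).
\]
Thus $0<\rho<1$ in $S$, while $\rho=0$ and $\nabla\rho\ne0$ on $\pa S$. Fix
an open set $S'$ with $S\Subset S'\Subset O'\setminus\supp a$. Fix also two
Gevrey cut-off functions. The first, $\chi$, is supported in
$\{x\in\Om:p>p_1\}$ and equals $1$ near $\{x\in\Om:p\ge p_2\}$, so that
$\supp\nabla\chi$ is a compact subset of $S$. The second, $\zeta$, is
supported in $O'$ and equals $1$ near $\supp\chi\cup\overline{S'}$.

Constants $C$ depend on these fixed objects but not on $\la$, and every
assertion is made for sufficiently large $\la$. The exponents below are
chosen for the order
\[
\tfrac12<\tfrac23<\tfrac7{10}<\tfrac34<\tfrac56<\tfrac78<\tfrac9{10}<\tfrac{19}{21}.
\]

For $\sigma\in\{5/6,9/10\}$, let $X_\sigma$ be the Banach space with norm
\[
|f|_\sigma=(2\pi)^{-n}\int_{\R^n}|\hat f(\xi)|e^{|\xi|^\sigma}d\xi.
\]
Bounded Fourier multipliers act on $X_\sigma$, and
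\begin{equation}\label{alg}
|fg|_\sigma\le|f|_\sigma|g|_\sigma,\qquad
\sup|\pa^\beta f|\le k^{k/\sigma}|f|_\sigma .
\end{equation}
Conversely, for $f$ supported in a fixed bounded set and $s\ge1$,
\begin{equation}\label{conv}
|\pa^\beta f|\le AC^k\big(s^k+k^{21k/20}\big)\ \text{ for all }\beta
\quad\Longrightarrow\quad|f|_\sigma\le Ae^{C's^\sigma}.
\end{equation}
Indeed, $|\xi|^k|\hat f(\xi)|\le CAC_1^k(s^k+k^{21k/20})$. For
$|\xi|\ge eC_1s$, the choice $k=\lfloor(|\xi|/eC_1)^{20/21}\rfloor$ gives
$|\hat f(\xi)|\le CAe^{-k}$. For smaller $\xi$ we use $|\hat f|\le CA$. In
particular, a Gevrey function has Fourier transform
$O(\exp(-|\xi|^{20/21}/C))$ and belongs to $X_\sigma$.

We need three interior estimates. If $(\Delta+\la^2)h=0$ in $B(x,r)$, then
\begin{equation}\label{helm}
|\pa^\beta h(x)|\le C^k(\la+k/r)^k\sup_{B(x,r)}|h|.
\end{equation}
This follows by iterating the gradient estimate on balls of radius
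$\min(r/k,1/\la)$. Next, let $U'\Subset U$ be fixed bounded open sets and
$\la^2-1\le m\le\la^2$. Then
\begin{equation}\label{int}
\|u\|_{C^{j+1}(\overline{U'})}\le C_je^{C\sqrt\la}
\big(\|u\|_{L^2(U)}+\|(\Delta^2-m)u\|_{W^{j,\infty}(U)}\big),\qquad j\ge0.
\end{equation}
If moreover $(\Delta^2-m)u=0$ in $U$, then
\begin{equation}\label{an}
\sup_{U'}|\pa^\beta u|\le e^{C\sqrt\la}C^k\beta!\,\|u\|_{L^2(U)}.
\end{equation}
These are the usual interior regularity and analyticity estimates for the
elliptic operator $\Delta_x^2+\pa_s^4$, applied to $u(x)e^{\varpi s}$ on
$U\times(-1,1)$, where $\varpi^4=-m$.

Let $\cE_\la$ be the real, even fundamental solution of $\Delta+\la^2$ with
Fourier transform $\mathrm{p.v.}\,(\la^2-|\xi|^2)^{-1}$. Fix an even Gevrey
function $\chi_*$ equal to $1$ near $\overline\Om-\overline\Om$, and put
\[
R_\la f=(\chi_*\cE_\la)*f.
\]
If $f$ is supported in $\overline\Om$, then $R_\la f=\cE_\la*f$ and
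$(\Delta+\la^2)R_\la f=f$ in $\Om$.

\begin{lemma}\label{lR}
The symbol of $R_\la$ is real. It and its $\la$-derivative are bounded by
$C/\la$. Moreover, $R_\la=R^\flat+R^\sharp$, where $R^\flat$ is convolution
with a function bounded by $C\la^{n-2}\exp(-|\la x|^{9/10})$, the symbol of
$R^\sharp$ is bounded by $C/\la$, and
\begin{equation}\label{sharp}
\sup|R^\sharp v|\le e^{-\la^{9/10}/8}|v|_{9/10}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be a Gevrey function on $\R$, supported in $(-\frac12,\frac12)$
and equal to $1$ on $[-\frac14,\frac14]$. Split $\hat\cE_\la$ by means of
the factors $\psi(|\xi|/\la)$ and $1-\psi(|\xi|/\la)$.

The first part gives the kernel $\chi_*(x)\la^{n-2}e_0(\la x)$, where
$\hat e_0=\psi(|\xi|)/(1-|\xi|^2)$ is a Gevrey function. This kernel obeys
the stated bound. It and its $\la$-derivative are $O(\la^{-2})$ in $L^1$.

The second part gives the symbol
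\[
\mathrm{p.v.}\int_\R\frac{\Psi(t)}{\la-t}\,dt
=\int_0^\infty\frac{\Psi(\la-s)-\Psi(\la+s)}{s}\,ds,
\]
where $\Psi(t)=0$ for $t\le\la/4$, and otherwise
\[
\Psi(t)=\frac{1-\psi(t/\la)}{(2\pi)^n(\la+t)}
\int_{|\xi'|=t}\hat\chi_*(\xi-\xi')\,dS(\xi').
\]
By the decay of $\hat\chi_*$ and its derivatives, $\Psi$ and its derivatives
of order at most two in $(t,\la)$ are bounded by
$C\la^{-1}\exp(-|t-|\xi||^{20/21}/C)$. Hence the symbol and its
$\la$-derivative are $O(1/\la)$, and the symbol is
$O(\exp(-\la^{20/21}/C))$ for $|\xi|\le\la/8$. Splitting the Fourier
integral at $|\xi|=\la/8$ gives \eqref{sharp}.
\end{proof}

Substituting $y=R_\la(az)$ in the plate equation leads to the operator
\[
L_\la=\Delta^2+aR_\la a,\qquad D(L_\la)=D(\Delta^2).
\]
It is self-adjoint on $L^2(\Om)$, has compact resolvent, and preserves real
functions.

\begin{lemma}\label{lreg}
Let $u\in L^2(\Om)$ satisfy $(L_\la-\la^2)u=F_1+F_2$ in $O'$, where
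$F_1\in X_\sigma$ and $F_2\in L^2$ are supported in $\overline\Om$. Then
$\zeta u=v_1+v_2$, with
\[
|v_1|_\sigma\le e^{C\sqrt\la}\big(\|u\|+|F_1|_\sigma+\|F_2\|\big),\qquad
\|v_2\|_{L^2(\R^n)}\le C\|F_2\|.
\]
\end{lemma}

\begin{proof}
The multiplier $Q=-(2\la)^{-1}\big(R_{\sqrt\la}+(\la-\Delta)^{-1}\big)$ on
$\R^n$ is uniformly bounded. Since $\Delta^2-\la^2=(\Delta+\la)(\Delta-\la)$,
we have $(\Delta^2-\la^2)Qf=f$ in $\Om$ for $f$ supported in $\overline\Om$.
Therefore
\[
u_0=u-Q(F_1+F_2-aR_\la au)
\]
solves $(\Delta^2-\la^2)u_0=0$ in $O'$. By \eqref{an} and \eqref{conv},
$|\zeta u_0|_\sigma\le e^{C\sqrt\la}\|u_0\|$. As $a\zeta=a$,
\[
(I+\zeta QaR_\la a)(\zeta u)=(\zeta u_0+\zeta QF_1)+\zeta QF_2.
\]
The operator $\zeta QaR_\la a$ has norm $O(1/\la)$ on both $X_\sigma$ and
$L^2(\R^n)$. Applying the Neumann series to the two terms on the right gives
$v_1$ and $v_2$.
\end{proof}

We use the following standard global Carleman estimate.

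\begin{lemma}[\cite{FI,LLR}]\label{lcar}
For every non-empty open $\omega\Subset\Om$ there are
$\varphi\in C^2(\overline\Om)$ and $C,\tau_0>0$ such that
\[
\tau^{3/2}\|e^{\tau\varphi}u\|\le C\|e^{\tau\varphi}\Delta u\|
+C\tau^{3/2}\|e^{\tau\varphi}u\|_{L^2(\omega)}
\]
for all $\tau\ge\tau_0$ and $u\in H^2(\Om)\cap H_0^1(\Om)$.
\end{lemma}

Applied to $u$ and to $\Delta u$, it gives
\begin{equation}\label{car4}
\tau^3\|e^{\tau\varphi}u\|\le C\|e^{\tau\varphi}\Delta^2u\|
+e^{C\tau}\big(\|u\|_{L^2(\omega)}+\|\Delta u\|_{L^2(\omega)}\big),
\qquad u\in D(\Delta^2).
\end{equation}
The loss in the next estimate is much smaller than the gain in
\eqref{sharp}. This is where the different orders of the two equations
enter.

\begin{proposition}\label{pobs}
For each fixed ball $\omega\Subset\Om\setminus\supp a$,
\[
\|u\|\le e^{C\la^{2/3}}\big(\|u\|_{L^2(\omega)}+\|(L_\la-\la^2)u\|\big),
\qquad u\in D(\Delta^2).
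\]
\end{proposition}

\begin{proof}
Put $F=(L_\la-\la^2)u$. Apply \eqref{car4} with a ball
$\omega'\Subset\omega$ and $\tau=C_0\la^{2/3}$. Since $\Delta^2u=\la^2u+F$
in $\omega$, interior regularity bounds the two norms over $\omega'$ by
$C\la^2\|u\|_{L^2(\omega)}+C\|F\|$. In $\Om$ we have
\[
\Delta^2u=\la^2u-aR^\flat au-aR^\sharp au+F.
\]
For fixed $C_0$ and large $\la$,
$\tau|\varphi(x)-\varphi(x')|\le\frac12|\la(x-x')|^{9/10}$ on
$\overline\Om\times\overline\Om$. Young's inequality and Lemma \ref{lR}
therefore give
\[
\|e^{\tau\varphi}aR^\flat au\|\le C\la^{-2}\|e^{\tau\varphi}u\|.
\]
For $C_0$ large, this term and $\la^2\|e^{\tau\varphi}u\|$ are absorbed by
the left side of \eqref{car4}. Hence
\[
\|u\|\le e^{C\la^{2/3}}\big(\|u\|_{L^2(\omega)}+\|F\|+\|aR^\sharp au\|\big).
\]
Finally, Lemma \ref{lreg} with $F_1=0$, together with \eqref{sharp}, gives
$\|aR^\sharp au\|\le e^{-\la^{9/10}/9}\|u\|+C\|F\|$. The multiple of $\|u\|$
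can be absorbed.
\end{proof}

\section{A point-like source and a non-radiating shell}\label{s4}

We first choose $\la$ so that $\la^2$ lies in a spectral gap of $L_\la$,
very close to its lower end. Put
\[
\delta=\exp(-\la^{7/10}).
\]

\begin{lemma}\label{lgap}
There are arbitrarily large $\la$ such that $\la^2-\delta$ is an eigenvalue
of $L_\la$, and $L_\la$ has no eigenvalue in
$(\la^2-\delta,\la^2+\la^{-n})$.
\end{lemma}

\begin{proof}
Let $m_1(\la)\le m_2(\la)\le\cdots$ be the eigenvalues of $L_\la$. By Lemma
\ref{lR} and the min-max principle, on a fixed half-line $\la\ge\la_*\ge1$
all $m_j$ are $1$-Lipschitz and satisfy $|m_j-\nu_j^2|\le1$. Thus
$g_j(\la)=\la^2-m_j(\la)$ satisfies
\[
g_j(\la')-g_j(\la)\ge\la(\la'-\la),\qquad\la'\ge\la\ge\la_*.
\]
For large $j$ it has a unique zero $s_j$, and $|s_j^2-\nu_j^2|\le1$. Since
$s_j\to\infty$, there are infinitely many $j$ with $s_{j+1}-s_j\ge j^{-2}$.
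By Weyl's law, $j^{-2}\ge s_j^{-n}/C$. For such $j$, the intermediate value
theorem gives $\la\in(s_j,s_j+\exp(-s_j^{7/10}))$ with
$g_j(\la)=\exp(-\la^{7/10})$. Then
$m_{j+1}(\la)-\la^2\ge\la(s_{j+1}-\la)\ge\la^{-n}$.
\end{proof}

From now on $\la$ is as in Lemma \ref{lgap}, and
\[
G=(\la^2-L_\la)^{-1},\qquad\|G\|_{L^2\to L^2}=\delta^{-1}.
\]
Let $b_0(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$, extended by zero. The quotient
$\Delta b_0/b_0$ tends to $+\infty$ as $|x|\to1$. So we can fix $\ell>0$
with
\begin{equation}\label{bump}
(\Delta+\ell^2)b_0\ge0.
\end{equation}
We write $sB_0$ for the ball concentric with $B_0$ whose radius is $s$ times
that of $B_0$.

\begin{lemma}\label{lsource}
There are a ball $B=B(x_0,\ell/\la)\Subset\frac12B_0$ and a number
$G_0\ge\delta^{-1}e^{-C\la^{2/3}}$ with the following property. For every
$f$ in
\[
\cP=\Big\{f\in L^2(\Om):\ \supp f\subset\overline B,\quad
0\le f\le\la^{n+1},\quad\int f\,dx=1\Big\},
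\]
the function $z_f=G_0^{-1}Gf$ satisfies $\frac12\le z_f\le2$ in $B$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be real orthonormal eigenfunctions spanning the spectral
subspace of $L_\la$ for $[\la^2-1,\la^2)$, with eigenvalues $m_i$. There are
at most $C\la^{n/2}$ of them, and $(\Delta^2-m_i)\phi_i=0$ in $B_0$.
Consider the vector
\[
\Phi(x)=\big((\la^2-m_i)^{-1/2}\phi_i(x)\big)_i .
\]
By \eqref{an}, $|\Phi|^2\le\delta^{-1}e^{C\sqrt\la}$ in $\frac34B_0$. Apply
Proposition \ref{pobs} to an eigenfunction with eigenvalue $\la^2-\delta$.
It shows that $|\Phi|^2\ge\delta^{-1}e^{-C\la^{2/3}}$ at some point of
$\frac14B_0$.

Put $r=\la^{-3/4}$ and start from that point. As long as there is a point
within distance $r$ at which $|\Phi|$ is more than twice its present value,
move there. By the two bounds, the process stops after $O(\la^{2/3})$ moves,
with total displacement $O(\la^{-1/12})$. Let $x_0$ be the last point, and
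put $G_0=|\Phi(x_0)|^2$. Since $m_ir^4\le1$, the rescaled interior estimate
gives
\[
\sup_{B(x_0,r/2)}|\nabla\phi_i|^2\le Cr^{-n-2}\int_{B(x_0,r)}\phi_i^2\,dx.
\]
Summing with the weights $(\la^2-m_i)^{-1}$, we get
$|\nabla\Phi|\le Cr^{-1}|\Phi(x_0)|$ in $B(x_0,r/2)$. Hence
\[
\Phi(x)\cdot\Phi(x')=G_0\big(1+O(\la^{-1/4})\big),\qquad x,x'\in B.
\]
For $f\in\cP$, put $f'=f-\sum_i\langle f,\phi_i\rangle\phi_i$. Then
\[
Gf(x)=\int_B\Phi(x)\cdot\Phi(x')f(x')\,dx'+Gf'(x).
\]
Lemma \ref{lgap} gives $\|Gf'\|\le\la^n\|f\|$. In $\frac34B_0$ we have
$(\la^2-\Delta^2)Gf'=f'$ and $|f'|\le e^{C\sqrt\la}$. By \eqref{int},
$|Gf'|\le e^{C\sqrt\la}=o(G_0)$ in $B$, and the lemma follows.
\end{proof}

The functions $z_f$ may vanish in the shell, but only to a controlled order.

\begin{lemma}\label{lorder}
There is an integer $N$, with $\la^{2/3}\le N\le C\la^{2/3}$, such that for
all $f\in\cP$ and $x\in\overline S$,
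\[
|\zeta z_f|_{5/6}+|\zeta z_f|_{9/10}\le\tfrac12e^N,\qquad
\max_{|\beta|\le N}|\pa^\beta z_f(x)|\ge2e^{-N}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lsource},
\[
\la^{-n/2}/C\le\|z_f\|\le e^{C\la^{2/3}},\qquad
\|(L_\la-\la^2)z_f\|=G_0^{-1}\|f\|\le\delta e^{C\la^{2/3}}.
\]
Since $f=0$ in $O'$, Lemma \ref{lreg} gives
$|\zeta z_f|_\sigma\le e^{C\la^{2/3}}$. Proposition \ref{pobs} gives
$\|z_f\|_{L^2(\omega)}\ge e^{-C\la^{2/3}}$ for each fixed ball
$\omega\subset S'$.

Near $\overline{S'}$ we have $(\Delta^2-\la^2)z_f=0$. By \eqref{an}, there
is a fixed $r_0>0$ with the following property. For $x\in\overline S$, the
ball $B(x,r_0)$ lies in $S'$, and on it $z_f$ differs from its Taylor
polynomial of degree $N$ at $x$ by at most $2^{-N}e^{C_1\la^{2/3}}$. Each of
these balls contains a member of a fixed finite family of balls. Hence
$\sup_{B(x,r_0)}|z_f|\ge e^{-C_2\la^{2/3}}$. If $N/\la^{2/3}$ is large in
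terms of $C_1$ and $C_2$, it follows that
\[
e^{nr_0}\max_{|\beta|\le N}|\pa^\beta z_f(x)|\ge\tfrac12e^{-C_2\la^{2/3}}.
\]
Both assertions hold when $N$ is a sufficiently large multiple of
$\lceil\la^{2/3}\rceil$.
\end{proof}

We turn to the shell. Put
\[
M=\lceil\la^{7/10}\rceil,\quad K=\lceil\la^{3/4}\rceil,\qquad
\theta=\rho^{-20},\quad w=e^{-\theta},\quad V=w\rho^{2M}\quad\text{in }S,
\]
and
\[
\cH=\big\{h\in C^\infty(S;\R):\ (\Delta+\la^2)h=0,\quad
V|h|\le\tfrac12e^{-N}\big\}.
\]
We denote by $\eta>0$ a sufficiently small fixed number. For $x\in S$, the
ball $B(x,\eta\rho(x))$ lies in $S$. On the complex polydisc with centre $x$
and radius $\eta\rho(x)$, we have $|\rho/\rho(x)-1|\le C\eta$.

\begin{lemma}\label{lflat}
Extended by zero, $w$ is a Gevrey function, and
$|wVh|_{5/6}\le e^{C\la^{5/6}}$ for all $h\in\cH$.
\end{lemma}

\begin{proof}
On the polydisc above, $|wV|\le C^M\rho(x)^{2M}e^{-7\theta(x)/4}$. On the
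real ball, $|h|\le C^M\rho(x)^{-2M}e^{5\theta(x)/4}$. Cauchy's inequalities,
\eqref{helm} and Leibniz' rule give, at $x$,
\[
|\pa^\beta(wVh)|\le C^{M+k}(\la+k/\rho)^ke^{-\theta/2}
\le C^{M+k}\big(\la^k+k^{21k/20}\big)e^{-\theta/4}.
\]
Here we used $\rho^{-k}e^{-\theta/4}\le k^{k/20}$. All derivatives tend to
zero at $\pa S$, so the extension is smooth and \eqref{conv} applies. In the
same way, $|\pa^\beta w|\le C^kk^{21k/20}e^{-\theta/4}$.
\end{proof}

The next result is the core of the construction. It provides a nonnegative
coupling $w(1+Vhz)$ whose product with $z$ has the same field outside $S$ as
a prescribed small source $q$. No regularity of the nodal set of $z$ is
assumed.

\begin{proposition}\label{pshell}
Let $z$ be a real function such that
\begin{equation}\label{Z}
|\zeta z|_{5/6}\le e^N,\qquad
\max_{|\beta|\le N}|\pa^\beta z(x)|\ge e^{-N}\quad\text{for all }x\in\overline S.
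\end{equation}
Let $q$ be real, continuous and supported in $\supp\nabla\chi$, with
$|q|\le2^{-K}$. Then there is $h\in\cH$ such that
\begin{equation}\label{orth}
\int_S\big(w(1+Vhz)z-q\big)v\,dx=0
\end{equation}
for every solution $v$ of $(\Delta+\la^2)v=0$ in a neighbourhood of
$\overline S$.
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the space of restrictions to $S$ of real solutions $v$
as in the statement, and put $\|v\|_*^2=\int_SwVz^2v^2\,dx$. The proof has
four steps.

\step{1} We claim that
\begin{equation}\label{small}
\int_{B(x,r)}z^2\,dx'\ge r^{CN},\qquad x\in\overline S,\quad0<r\le1/\la.
\end{equation}
Let $\mathcal Q$ be the closed cube with centre $x$ and half side
$s=r/(2\sqrt n)$. Put $J=12N$, and let $P$ be the Taylor polynomial of $z$
at $x$ of degree $J-1$. By \eqref{alg} and \eqref{Z},
\[
\max_{\mathcal Q}|z-P|\le e^N\big(ensJ^{1/5}\big)^J\le e^Ns^{J/2}\le s^{5N}.
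\]
Markov's inequality states that
$\max_{\mathcal Q}|\pa_iP|\le J^2s^{-1}\max_{\mathcal Q}|P|$ for polynomials
of degree at most $J$. Here $J^2s^{-1}\le s^{-3}$. Iterating it and using
\eqref{Z}, we find
\[
\max_{\mathcal Q}|P|\ge e^{-N}s^{3N}\ge3s^{4N}.
\]
Thus $|z|\ge2s^{4N}$ at some point of $\mathcal Q$. Since
$|\nabla z|\le s^{-N}$ in $B(x,r)$, we have $|z|\ge s^{4N}$ on a ball of
radius $s^{5N}$ contained in $B(x,r)$. This proves \eqref{small}.

\step{2} We next show that
\begin{equation}\label{sup}
\sup_SV|v|\le\la^{CN}\|v\|_*,\qquad v\in\mathcal V.
\end{equation}
For $v\ne0$, let $x\in S$ be a maximum point of $V|v|$, and put
$r=\rho(x)^{21}/\la$. In $B(x,r)$ the gradients of $\log w$ and $\log V$ are
at most $CM\rho(x)^{-21}$. As $M/\la\to0$, both $w$ and $V$ stay within a
factor $2$ of their values at $x$. Hence $|v|\le2|v(x)|$ in $B(x,r)$. By
\eqref{helm}, $|v|\ge|v(x)|/2$ in $B(x,r/C)$. Now \eqref{small} and
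$wV=\rho^{-2M}V^2$ give
\[
\|v\|_*^2\ge\la^{-CN}\rho(x)^{CN-2M}\,V(x)^2v(x)^2.
\]
Since $2M\ge CN$ and $\rho<1$, this proves \eqref{sup}.

\step{3} We show that $wz$ is almost orthogonal to $\mathcal V$:
\begin{equation}\label{seed}
\Big|\int_Swzv\,dx\Big|\le Ce^N2^{-K}\sup_SV|v|,\qquad v\in\mathcal V.
\end{equation}
Put
\[
\Theta=\la^2+\nabla\theta\cdot\nabla\theta,\qquad
Tu=-\big(\Delta-2\nabla\theta\cdot\nabla-(\Delta\theta)\big)(u/\Theta).
\]
Then $(\Delta+\la^2)(wu/\Theta)=w(u-Tu)$. If each derivative of $u$ grows at
most like a power of $1/\rho$, then $wu/\Theta$ extends smoothly by zero,
and therefore $\int_Swuv=\int_Sw(Tu)v$. By iteration,
\begin{equation}\label{parts}
\int_Swzv\,dx=\int_Sw(T^Kz)v\,dx.
\end{equation}

Fix $x\in S$ and put $\Lambda=\la+\rho(x)^{-21}$. On the polydisc with
centre $x$ and radius $\eta\rho(x)$,
\[
|\nabla\theta|\le C\Lambda,\qquad|\Delta\theta|\le C\Lambda/\rho(x),\qquad
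|\Theta|\ge\Lambda^2/C.
\]
To see the last bound, note that
$\nabla\theta\cdot\nabla\theta=400\rho^{-42}\nabla\rho\cdot\nabla\rho$. For
$x$ in a fixed small neighbourhood of $\pa S$, its real part is at least
$\rho(x)^{-42}/C$, because $\nabla\rho\ne0$ on $\pa S$. For the other $x$ it
is bounded, and $\la^2$ dominates.

The value $T^Kz(x)$ is unchanged if $z$ is replaced by its Taylor polynomial
$P$ of degree $2K$ at $x$. On the polydisc of radius
$r=\eta\rho(x)K^{-1/5}$, \eqref{alg} gives
\[
|P|\le e^N\sum_{k\le2K}\big(enr(2K)^{1/5}\big)^k\le2e^N.
\]
Apply $T$ successively $K$ times, reducing the radius by $r/K$ each time. By
Cauchy's inequalities, each application multiplies the bound by at most
$C(\vartheta+\vartheta^2)$, where $\vartheta=K/(r\Lambda)$. Since
$\Lambda\ge\la^{19/21}\rho(x)^{-2}$,
\[
\vartheta\le C\rho(x)K^{6/5}\la^{-19/21}\le C\rho(x)\la^{-1/210}.
\]
For large $\la$ we conclude that $|T^Kz|\le2e^N(\rho/2)^K$ in $S$. As
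$K\ge2M$, \eqref{seed} follows from \eqref{parts}.

\step{4} On $\supp\nabla\chi$ we have $V\ge C^{-M}$. Hence \eqref{sup} and
\eqref{seed} give
\[
\Big|\int_S(q-wz)v\,dx\Big|\le2^{-K}C^M\la^{CN}\|v\|_*,\qquad v\in\mathcal V.
\]
By \eqref{sup}, a Cauchy sequence for $\|\cdot\|_*$ converges locally
uniformly in $S$. So the completion of $\mathcal V$ is a Hilbert space of
solutions of the Helmholtz equation in $S$, on which \eqref{sup} still
holds. The Riesz theorem provides an element $h$ of this space with
\[
\int_SwVz^2hv\,dx=\int_S(q-wz)v\,dx,\qquad v\in\mathcal V,
\]
which is \eqref{orth}. Finally,
$V|h|\le2^{-K}C^M\la^{CN}\le\frac12e^{-N}$, because $M+N\log\la=o(K)$. Thus
$h\in\cH$.
\end{proof}

\section{Proof of the main results}\label{s5}

We recall the fixed point theorem of Kakutani, Fan and Glicksberg.

\begin{lemma}[\cite{Fan,Gl}]\label{lfix}
Let $\mathcal K$ be a non-empty compact convex subset of a Hausdorff locally
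convex space. Let $\mathcal T$ assign to each point of $\mathcal K$ a
non-empty convex subset of $\mathcal K$, and suppose that its graph is
closed. Then $u\in\mathcal T(u)$ for some $u\in\mathcal K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
Mollify $a$ with a Gevrey mollifier, and add a small positive multiple of a
nonzero Gevrey cut-off function equal to $1$ on $\supp a$. This approximates
$a$ from above, in $C^\infty$, by nonzero Gevrey functions supported in $O$.
By a diagonal argument, we may therefore assume that $a$ is as in Section
\ref{s3}. For each large $\la$ given by Lemma \ref{lgap} we construct a
coupling $c\ge a$, and we show that $c\to a$ as $\la\to\infty$.

\step{1} The coupling in the shell will have amplitude
\[
\e=\exp(-\la^{7/8}).
\]
The force that it exerts on the plate will lie in the set
\[
\cF=\big\{F\text{ real}:\ \supp F\subset\overline S,\quad|F|_{5/6}\le\e^{7/4}\big\}.
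\]
Give $\cP$ the weak topology of $L^2$, give $\cF$ the uniform topology, and
give $\cH$ the topology of locally uniform convergence. All three sets are
non-empty, convex, compact and metrizable. For $\cF$, compactness follows
from \eqref{alg}, the Arzel\`a--Ascoli theorem and Fatou's lemma. For $\cH$
it follows from \eqref{helm}.

Let $(f,F,h)\in\cP\times\cF\times\cH$, and put
\begin{equation}\label{defz}
z=z_f+GF=G(G_0^{-1}f+F)\in D(\Delta^2).
\end{equation}
We have $\|GF\|\le C\delta^{-1}\e^{7/4}$ and $F=0$ in $B_0$. Lemma
\ref{lreg} and \eqref{an} give
\begin{equation}\label{GF}
|\zeta GF|_{5/6}+\sup_B|GF|\le\e^{5/3}.
\end{equation}
Since $N^{6N/5}\e^{5/3}\le e^{-N}$, it follows from \eqref{alg} and Lemmas
\ref{lsource} and \ref{lorder} that $z$ satisfies \eqref{Z}, and that
\begin{equation}\label{zB}
\tfrac14\le z\le4\quad\text{in }\overline B.
\end{equation}

\step{2} We estimate the wave $Y=R_\la(az)$ in $S'$. This set is at a
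positive distance from $\supp a$. So Lemmas \ref{lR} and \ref{lorder} give
$|R_\la(az_f)|\le\exp(-\la^{9/10}/C)$ in $S'$. By \eqref{GF},
$|R_\la(aGF)|\le C\e^{5/3}$. Hence $|Y|\le\e^{3/2}$ in $S'$.

Also $(\Delta+\la^2)Y=0$ in $S'$. For each fixed Gevrey function $\chi'$
supported in $S'$, \eqref{helm} and \eqref{conv} therefore yield
\begin{equation}\label{Y}
|\chi'Y|_{5/6}+\sum_i|\chi'\pa_iY|_{5/6}\le\e^{3/2}e^{C\la^{5/6}}\le\e^{5/4}.
\end{equation}
Define
\[
q=\e^{-1}\big(2\nabla\chi\cdot\nabla Y+Y\Delta\chi\big).
\]
Then $\sup|q|\le|q|_{5/6}\le C\e^{1/4}\le2^{-K}$. Let $\cH(f,F)$ be the set
of elements of $\cH$ that satisfy \eqref{orth} for these $z$ and $q$. It is
convex, and it is non-empty by Proposition \ref{pshell}.

\step{3} Define
\[
g=\e w(1+Vhz),\qquad y_0=\chi Y+R_\la(gz-\e q),\qquad\widetilde F=gy_0,
\]
where $g$ is extended by zero outside $S$. Since $|Vhz|\le\frac12$, we have
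$g\ge0$. By Lemma \ref{lflat} and \eqref{Z},
\begin{equation}\label{g}
|g|_{5/6}+|gz|_{5/6}\le\e e^{C\la^{5/6}}.
\end{equation}
Use \eqref{Y} with $\chi'=1$ on $\overline S$. Together with \eqref{alg} and
\eqref{g}, it gives
\[
|\widetilde F|_{5/6}\le\e^2e^{C\la^{5/6}}\le\e^{7/4}.
\]
Thus $\widetilde F\in\cF$.

On the small ball, put
\[
b(x)=b_0\big(\la(x-x_0)/\ell\big),\qquad\gamma=(\Delta+\la^2)b,\qquad
I_B=\int_B\frac{b\gamma}{z}\,dx,\qquad\widetilde f=\frac{b\gamma}{I_Bz}.
\]
Here $\widetilde f$ is extended by zero outside $B$. By \eqref{bump},
$\gamma\ge0$, and $\gamma\not\equiv0$ since $\int\gamma=\la^2\int b$. By
scaling and \eqref{zB}, $I_B$ is comparable to $\la^{2-n}$, and
$0\le\widetilde f\le C\la^n$. Thus $\widetilde f\in\cP$.

Consider the set-valued map
\[
(f,F,h)\longmapsto\{\widetilde f\}\times\{\widetilde F\}\times\cH(f,F).
\]
We check that its graph is closed, with $\la$ fixed. Along a convergent
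sequence of triples, $z$ converges in $L^2$, because $G$ is compact. By
\eqref{int} and \eqref{Z}, the functions $z|_{\overline B}$ and $\zeta z$
are bounded in $C^1$, so they converge uniformly. Then $Y$ converges in
$L^2$, and $q$ converges uniformly by the Helmholtz equation in $S'$. By
Lemma \ref{lflat}, $wVh$ converges uniformly, and hence so does $g$.
Consequently $\widetilde f$ and $\widetilde F$ converge in $L^2$, and
$\widetilde F$ converges uniformly because $\cF$ is compact. For the same
reasons, \eqref{orth} passes to the limit along any convergent sequence of
elements of the sets $\cH(f,F)$.

Lemma \ref{lfix} now gives a triple with
\[
f=\widetilde f,\qquad F=gy_0,\qquad h\in\cH(f,F).
\]

\step{4} We show that this triple yields a mode. For $x\notin\overline S$ we
may take $v=\cE_\la(x-\cdot)$ in \eqref{orth}. This shows that
$R_\la(gz-\e q)=0$ in $\Om\setminus\overline S$. Hence, as a function on
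$\Om$, $y_0$ belongs to $C_c^\infty(O')$ and equals $R_\la(az)$ on
$\supp a$. Moreover,
\[
(\Delta+\la^2)y_0=(az+\e q)+(gz-\e q)=(a+g)z.
\]
Put
\[
\kappa=(G_0I_B)^{-1/2},\qquad y_B=\kappa b,\qquad c_B=\kappa\gamma/z,
\]
with $c_B=0$ outside $B$. Then $c_B\ge0$, $(\Delta+\la^2)y_B=c_Bz$ and
$c_By_B=G_0^{-1}f$. Define
\[
c=a+g+c_B,\qquad y=y_0+y_B\in C_c^\infty(O).
\]
Then $c\ge a$ and $(\Delta+\la^2)y=cz$. Since $\overline B$ is disjoint from
$O'$, \eqref{defz} gives
\[
(\la^2-\Delta^2)z=aR_\la(az)+F+G_0^{-1}f=ay_0+gy_0+c_By_B=cy.
\]
Thus $(y,z)$ solves \eqref{eig}, and $z\ne0$ by \eqref{zB}.

It remains to estimate $c-a$. By \eqref{g}, $g\to0$ in $C^\infty$ as
$\la\to\infty$. Next, $\kappa\le\delta^{1/3}$, $\|z\|\le e^{C\la^{2/3}}$,
and
\[
(\la^2-\Delta^2)z=\kappa^2b\gamma/z\quad\text{in }B_0.
\]
The right side is supported in $\overline B$, where \eqref{zB} holds. Apply
\eqref{int} inductively on a decreasing sequence of balls between $B_0$ and
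$\frac12B_0$. It follows that $z$ is smooth in $\frac12B_0$, with $C^j$ norm
at most $\exp(C_j\la^{2/3})$ there. Hence $c_B$ is smooth, and for every $j$,
\[
\|c_B\|_{C^j}\le\delta^{1/3}\exp(C_j\la^{2/3})\longrightarrow0 .
\]
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Baire's theorem, it suffices to obtain each assertion on a dense
$G_\delta$ set.

\step{1} For each compact $Z\subset O$, the set
$\{c\in\cC:c>0\text{ on }Z\}$ is open and dense. Exhausting $O$ by compact
sets gives (i).

\step{2} For $j\ge1$, let $\cC_j$ be the set of $c\in\cC$ such that
\[
\|e^{t\cA_c}\|_{D(\cA)\to H}\le j\mu(t)\quad\text{for all }t\ge j.
\]
This set is closed, because $\cA_c-\cA_{c'}$ is a bounded operator of norm
at most $C\sup|c-c'|$. No coupling with an undamped mode belongs to it. Such
couplings are dense in $\cC$, by Theorem \ref{t1} applied to all $a$ with
$\max a<c_*$. Hence $\cC_j$ is nowhere dense.

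If $c$ belongs to no $\cC_j$, there are $t_j\to\infty$ such that the
operators $e^{t_j\cA_c}/\mu(t_j)$ from $D(\cA)$ to $H$ have unbounded norms.
The uniform boundedness principle gives (ii).

\step{3} Let $n\ge2$. For $c\in\cC$ the semigroup is bounded, and $\cA_c$ is
invertible with compact resolvent. By the energy identity, an imaginary
eigenvalue of $\cA_c$ gives an undamped mode. A bounded semigroup whose
generator has no spectrum on $i\R$ tends strongly to zero \cite{AB}. So
(iii) holds whenever there is no undamped mode.

Let $\mathcal N_j$ be the set of $c\in\cC$ having an undamped mode with
$\la\le j$. It is closed, by elliptic regularity and compactness. It
suffices to show that no $a\in C_c^\infty(O)\cap\cC$ is an interior point of
$\mathcal N_j$.

Let $U$ be a component of $\Om\setminus\supp a$ that meets $\omega_d$.
Either $U=\Om$, or $U$ has a boundary point in $\supp a\subset O$. In both
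cases there is a ball $\omega\Subset U\cap O$. For small $s>0$, choose
finitely many balls $\omega_i=B(x^{(i)},s_i)\Subset\omega$ with $s_i\le s$
and disjoint closures, so that every point of $\omega$ is within distance
$s$ of one of them. Let $c_s\in\cC$ be the sum of $a$ and a smooth
nonnegative function that is positive exactly on $\bigcup\omega_i$. Take
this function so small that $c_s\to a$ in $C^\infty$ as $s\to0$.

Suppose that $c_s\in\mathcal N_j$ for all small $s$, and let $(y_s,z_s)$ be
corresponding modes, normalized in $L^2$, with frequencies $\la_s\le j$. The
set $U\setminus\bigcup\overline{\omega_i}$ is connected, since $n\ge2$.
There $y_s$ solves the Helmholtz equation, and it vanishes in
$U\cap\omega_d$. So it vanishes on the whole set. Green's formula gives
\[
\int_{\omega_i}c_sz_s\cos\big(\la_s(x_1-x^{(i)}_1)\big)\,dx=0.
\]
For $js<1$ the cosine is positive, so $z_s$ has a zero in every $\omega_i$.
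The modes are bounded in $C^1(\overline\omega)$, and therefore
$|y_s|+|z_s|=O(s)$ in $\omega$.

A subsequence converges to a normalized solution $(y,z)$ of \eqref{eig},
with $c=a$, such that $y=z=0$ in $\omega$. Lemma \ref{lcar} and \eqref{car4}
then give
\[
\tau^{3/2}\big(\|e^{\tau\varphi}y\|+\|e^{\tau\varphi}z\|\big)
\le C\big(\|e^{\tau\varphi}y\|+\|e^{\tau\varphi}z\|\big)
\]
for all large $\tau$. This is a contradiction, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
All functions in this proof are real and radial, and we regard them as
functions of $r=|x|$. Let $\psi$ be a radial Dirichlet eigenfunction of
$-\Delta$ with a large eigenvalue $\la_0^2$, extended to $\R^n$ as a
solution of the Helmholtz equation. Let $Z_\la$ be the four-dimensional
space of solutions of $(\Delta^2-\la^2)h=0$ on $[r_1,r_2]$. Choose a basis
$h_1^\la,\dots,h_4^\la$ whose Cauchy data at $r_1$ do not depend on $\la$.

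\step{1} Fix an open interval $I\Subset\{a>0\}$. We claim that, for large
$\la_0$, every nonzero $h\in Z_{\la_0}$ satisfies $\psi h>0$ somewhere in
$I$.

Otherwise $h$ vanishes at every zero of $\psi$ in $I$, since these zeros are
simple. By Sturm's comparison theorem, four of them lie in an interval
$I'\subset I$ of length $l\le C/\la_0$. Rolle's theorem gives
$\max_{I'}|h^{(j)}|\le l^{4-j}\max_{I'}|h^{(4)}|$ for $0\le j\le3$. The
equation for $h$ then gives
\[
\max_{I'}|h^{(4)}|\le C(l+\la_0^2l^4)\max_{I'}|h^{(4)}|.
\]
For large $\la_0$ this forces $h=0$, and the claim follows.

Thus the convex function $h\mapsto\int_\Om ae^{\psi h}dx$ on $Z_{\la_0}$
tends to infinity along every ray from the origin. It therefore has a
minimum point $h_*$, and
\begin{equation}\label{ent}
\int_\Om ae^{\psi h_*}\psi h_i^{\la_0}\,dx=0,\qquad i=1,\dots,4.
\end{equation}

\step{2} For $(\kappa,\la,h)\in\R\times\R\times Z_{\la_0}$ near
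$(0,\la_0,h_*)$, solve the ordinary differential system
\[
(\Delta+\la^2)y=\kappa^2ae^{\psi h}u,\qquad(\la^2-\Delta^2)u=ae^{\psi h}y,
\]
with $y(r)=\psi(\la r/\la_0)$ and $u=0$ for $r\le r_1$. Consider the five
equations
\begin{equation}\label{five}
y(r_3)=0,\qquad\int_\Om ae^{\psi h}yh_i^\la\,dx=0\quad(i=1,\dots,4).
\end{equation}
By \eqref{ent}, they hold at $(0,\la_0,h_*)$. When $\kappa=0$, the value
$y(r_3)$ does not depend on $h$, and its $\la$-derivative at $\la_0$ is
$r_3\psi'(r_3)/\la_0\ne0$. The $h$-derivative of the four integrals is the
positive definite matrix with entries
$\int ae^{\psi h_*}\psi^2h_i^{\la_0}h_j^{\la_0}dx$. By the implicit function
theorem, \eqref{five} has a solution $(\la,h)$ for every small $\kappa>0$,
and this solution tends to $(\la_0,h_*)$ as $\kappa\to0$.

By Green's formula, the vanishing of the four integrals means that the
Cauchy data of $u$ at $r_2$ vanish. Hence $u=0$ for $r\ge r_2$. The coupling
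$c=\kappa ae^{\psi h}$ and the pair $(y,z)=(y,\kappa u)$ have the required
properties.
\end{proof}

\end{document}
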